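\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand\cD{\mathcal{D}}
\newcommand\cL{\mathcal{L}}
\newcommand\cP{\mathcal{P}}
\newcommand\cW{\mathcal{W}}
\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand{\leqcx}{\leq_{\mathrm{cx}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{When can each marginal be quantised on its own without breaking the convex order?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent On the real line, Baker's quantiser replaces every probability $\mu$ by an $n$-point probability $\mu_n\leqcx\mu$, through a single rule which respects the convex order. We ask which separable Banach spaces carry such a rule, and prove that only the line does. In dimension at least two, any such rule sends almost every symmetric two-point law to a Dirac mass, however large $n$ is. If one gives up the requirement $\mu_n\leqcx\mu$, the problem becomes one about Grothendieck's approximation property. Convergent order-preserving rules exist on every space with the bounded approximation property, and on a space of martingale cotype $2$ they exist if and only if the space has the approximation property. In particular, some subspace of $\ell_p$, $1<p<2$, carries none. No continuity or measurability of the rules is assumed.
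\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 60E15, 46B28; secondary 49M25, 60B11.\\
\textbf{Keywords:} \textit{Convex order, barycentric quantisation, approximation property, martingale cotype, martingale optimal transport.}

\section{Introduction}

This paper contains two theorems on the existence of a quantisation procedure which looks at one probability at a time, and nevertheless turns every pair $\mu\leqcx\nu$ into a pair in convex order. Throughout, $B\neq\{0\}$ is a real separable Banach space, and $\cP_1(B)$ is the set of probabilities on $B$ with finite first moment, with the Wasserstein distance $\cW_1$.

The question comes from Martingale Optimal Transport. There one replaces the marginals by finitely-supported ones in order to obtain a linear program, and by Strassen's theorem \cite{St} this program is feasible exactly when the new marginals are still in convex order. The most convenient procedure would treat each marginal separately, so that nothing has to be recomputed when a marginal is added or changed.

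\begin{definition}
An \emph{$n$-quantiser} on a set $\cD\subseteq\cP_1(B)$ is any map $Q:\cD\to\cP_1(B)$ whose values are supported on at most $n$ points. It is \emph{monotone} if $\mu\leqcx\nu$ implies $Q\mu\leqcx Q\nu$, and \emph{barycentric} if $Q\mu\leqcx\mu$ for all $\mu\in\cD$. A \emph{scheme} on $B$ is a sequence $(Q_n)_n$, where $Q_n$ is an $n$-quantiser on $\cP_1(B)$, such that $\cW_1(Q_n\mu,\mu)\to0$ for every $\mu$. A scheme is monotone (resp.\ barycentric) if every $Q_n$ is.
\end{definition}

The word `barycentric' is taken from Massa and Siorpaes \cite[Section 6]{MS}, who show that the finitely-supported $\zeta\leqcx\mu$ are exactly the barycentric quantisations of $\mu$.

\medskip

For $B=\bR$, Baker \cite{Ba} obtained a monotone barycentric scheme by averaging the quantile function over $n$ intervals of equal length. He also observed that optimal quadratic quantisation is not monotone. Dual quantisation on a fixed grid \cite{PW} is monotone on an interval, but not in higher dimension \cite{ACJ}.

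The methods proposed for $\bR^d$ avoid using a single rule. Alfonsi, Corbetta and Jourdain \cite{ACJ} repair the order by a Wasserstein projection, which modifies one approximation using the other. Jourdain and Pag\`es \cite{JP} use one rule for the smaller marginal and another for the larger, which confines them to two marginals. Guo and Ob\l\'oj \cite{GO} relax the martingale constraint instead.

Our starting point is the construction of \cite{MS}. In any separable Banach space it produces $\mu_n\leqcx\nu_n$ with $\mu_n\leqcx\mu$ and $\nu_n\leqcx\nu$, and with a bound on the number of atoms which does not depend on the marginals. However, it takes as input a martingale coupling of $\mu$ and $\nu$. The authors suggest in \cite[Section 4.2]{MS} that, in their generality, the approximation of the second marginal has to depend on the first. For procedures which treat all marginals alike, we prove that this is so already in the plane.

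\begin{theorem}\label{th:bar}
$B$ admits a monotone barycentric scheme if and only if $\dim B=1$.
\end{theorem}

In fact, extra atoms are of no help at all in the worst case. Among centred laws with a density on the unit ball of $\bR^d$, $d\geq2$, every monotone barycentric $n$-quantiser has a worst-case error at least as large as that of $\mu\mapsto\delta_0$ (Theorem \ref{th:collapse}).

It is then natural to keep monotonicity alone. The dimension is no longer an obstacle, but the geometry of $B$ is. The notions used in the next statement are recalled in Section \ref{sec:AP}.

\begin{theorem}\label{th:AP}
\begin{enumerate}
\item If $B$ has the bounded approximation property, then it admits a monotone scheme.
\item If $B$ has martingale cotype $2$, then it admits a monotone scheme if and only if it has the approximation property.
\item For each $p\in(1,2)$, some closed subspace of $\ell_p$ admits no monotone scheme.
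\end{enumerate}
\end{theorem}

The closest relative of Theorem \ref{th:AP} that we know of is the theorem of Godefroy and Kalton \cite{GK}, by which the bounded approximation property is equivalent to its Lipschitz version. We borrow from them the idea of differentiating after averaging over an infinite-dimensional cube. Other nonlinear approximation properties do not imply the linear one \cite{Ka,Go}. Approximation with respect to a given probability, by linear operators, is studied in \cite{FJPP}. In our setting no regularity is given, and all of it has to be extracted from the order.

The negative results on quantisation quoted above concern particular quantisers, whereas ours apply to all of them. On the other hand, we do not know whether item 2 of Theorem \ref{th:AP} holds without the cotype assumption. Moreover, the scheme of item 1 is built to prove existence, and we make no claim about its efficiency.

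\medskip

Section \ref{sec:prel} collects the background. In Section \ref{sec:bar} we prove Theorem \ref{th:bar}. In Section \ref{sec:constr} we construct monotone schemes, and in Section \ref{sec:lin} we linearise them, which completes the proof of Theorem \ref{th:AP}.

\section{Preliminaries}\label{sec:prel}

\subsection{The convex order}

We write $\mu(f)\coloneqq\int f\,d\mu$, also for vector-valued $f$. We denote by $\cL(X)$ the law of $X$, and set
$$\sigma_x\coloneqq\tfrac12(\delta_x+\delta_{-x}).$$
The relation $\mu\leqcx\nu$ means that $\mu(f)\leq\nu(f)$ for all Lipschitz convex $f$, or equivalently for all continuous convex $f$. The following standard facts are used freely.
\begin{enumerate}
\item If $\mu\leqcx\nu$, then the barycentres agree, and any closed convex set which carries $\nu$ also carries $\mu$.
\item The order is preserved by bounded linear maps and by convolution with a fixed law.
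\item $\cL(\bE[X|S])\leqcx\cL(X)$. If $X$ is centred and $0\leq a\leq a'$, then $\cL(aX)\leqcx\cL(a'X)$.
\item To compare centred laws it suffices to test convex functions which are \emph{normalised}, i.e.\ such that $f\geq0=f(0)$.
\end{enumerate}
Recall also that $\cW_1(\mu,\nu)$ is the supremum of $|\mu(g)-\nu(g)|$ over $1$-Lipschitz $g$ with $g(0)=0$. The distance $\cW_\infty(\mu,\nu)$ is the infimum of $\|X-Y\|_{L^\infty}$ over $X\sim\mu$, $Y\sim\nu$.

\subsection{Approximation properties}\label{sec:AP}

The space $B$ has the \emph{approximation property} (AP) if its identity can be approximated, uniformly on each compact set, by bounded linear operators of finite rank. It has the \emph{bounded approximation property} (BAP) if there are finite-rank operators $T_k$ with $\sup_k\|T_k\|<\infty$ and $T_kx\to x$ for all $x$. We need two results of Grothendieck \cite[Theorems 1.e.4 and 1.e.15]{LT}.

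\begin{theorem}[Grothendieck]\label{th:Gr}
$B$ has the AP if and only if $\sum_jl_j(x_j)=0$ whenever $x_j\in B$ and $l_j\in B^*$ satisfy
\begin{equation}\label{eq:tensor}
\sum_j\|l_j\|\,\|x_j\|<\infty,\qquad\sum_jl_j(y)\,x_j=0\quad\text{for all }y\in B.
\end{equation}
If $B$ is reflexive and has the AP, then it has the BAP.
\end{theorem}

We say that $B$ has \emph{martingale cotype $2$} if, for some equivalent norm and some $c>0$,
\begin{equation}\label{eq:2convex}
\|y+v\|^2+\|y-v\|^2\geq2\|y\|^2+c\|v\|^2\qquad\text{for all }y,v\in B.
\end{equation}
This agrees with the usual definition by Pisier's renorming theorem \cite{Pi}. Such a norm is uniformly convex, so $B$ is reflexive. For $1<p\leq2$, the spaces $\ell_p$ and $L^p$, and hence their subspaces, satisfy \eqref{eq:2convex} with $c=2(p-1)$ \cite{BCL}.

\section{Monotone barycentric quantisers}\label{sec:bar}

Let $d\geq2$ and let $D$ be the open Euclidean unit ball of $\bR^d$. In this section $\cD$ is the set of centred probabilities with compact support in $D$, and $\cD_{\mathrm{ac}}$ is the subset of those which have a density. Theorem \ref{th:bar} will be deduced from the following sharper statement.

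\begin{theorem}\label{th:collapse}
Let $Q$ be a monotone barycentric $n$-quantiser on $\cD'$, where $\cD'$ is either $\cD$ or $\cD_{\mathrm{ac}}$. Then, for Lebesgue-a.e.\ $x\in D$,
$$\mu_k\in\cD',\quad\cW_\infty(\mu_k,\sigma_x)\to0\qquad\Longrightarrow\qquad\cW_1(Q\mu_k,\delta_0)\to0.$$
In particular $\sup_{\mu\in\cD'}\cW_1(Q\mu,\mu)\geq1$, and if $\cD'=\cD$ then $Q\sigma_x=\delta_0$ for a.e.\ $x\in D$.
\end{theorem}

The idea is as follows. Adding rare transversal jumps to $\sigma_x$, and dilating it slightly, gives a law which dominates several tilted copies of $\sigma_x$. If $Q$ does not collapse these copies, the quantisation of this law must itself contain rare transversal jumps. By superposing jumps of $n+1$ very different sizes, we force $n+1$ atoms.

\subsection{Regularisation of the quantiser}

We first replace $Q$ by a semicontinuous quantiser.

\begin{lemma}\label{le:reg}
There is a monotone barycentric $n$-quantiser $\bar Q$ on $\cD$ such that $Q\mu\leqcx\bar Q\mu$ for all $\mu\in\cD'$, and such that, for $\mu_k,\mu\in\cD$ and convex $f:\bR^d\to\bR$,
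\begin{equation}\label{eq:usc}
\cW_\infty(\mu_k,\mu)\to0\qquad\Longrightarrow\qquad\limsup_k\bar Q\mu_k(f)\leq\bar Q\mu(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $X\sim\mu\in\cD$, let $U$ be uniform on $D$ and independent of $X$, and put
$$\mu^s\coloneqq\cL\big((1+s)X+sU\big),\qquad0<s\leq1.$$
Then $\mu\leqcx\mu^s$, the law $\mu^s$ increases in convex order with $s$ and with $\mu$, and $\mu^s\in\cD_{\mathrm{ac}}$ for small $s$. Hence $Q\mu^s(f)$ decreases to a limit as $s\downarrow0$, for every convex $f$. The laws $Q\mu^s$ are carried by $\overline D$, and differences of convex functions are dense in $C(\overline D)$. So $Q\mu^s$ converges weakly to a probability $\bar Q\mu$. On $\overline D$, both the convex order and the property of being supported on at most $n$ points pass to weak limits. This gives every assertion except \eqref{eq:usc}.

We claim that
\begin{equation}\label{eq:slack}
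\mu'\text{ centred},\quad\cW_\infty(\mu',\mu)<2^{-d-2}s^2\qquad\Longrightarrow\qquad\mu'\leqcx\mu^s.
\end{equation}
Let $f$ be convex and normalised. If $|y|\leq s/2$, then $f(y)$ is at most the mean of $f$ over the ball of centre $y$ and radius $s/2$, hence at most $2^d\,\bE f(sU)$. Since $f(2^{-d}y)\leq2^{-d}f(y)$, we get $f\leq\bE f(sU)$ on the ball of radius $2^{-d-1}s$ about $0$. Couple $X'\sim\mu'$ with $X$ so that $|X'-X|\leq2^{-d-2}s^2$, and write
$$X'=\frac1{1+s}\,(1+s)X+\frac s{1+s}\,\Delta,\qquad\Delta\coloneqq\frac{1+s}s(X'-X).$$
As $|\Delta|\leq2^{-d-1}s$, convexity gives
$$\bE f(X')\leq\max\{\bE f((1+s)X),\,\bE f(sU)\}\leq\mu^s(f),$$
which proves \eqref{eq:slack}.

Now fix a small $s$. Since $\cW_\infty(\mu_k^r,\mu)\leq\cW_\infty(\mu_k,\mu)+2r$, we have $\mu_k^r\leqcx\mu^s$ for large $k$ and small $r$. Thus $\bar Q\mu_k(f)\leq Q\mu^s(f)$ for large $k$. Letting $k\to\infty$ and then $s\downarrow0$ yields \eqref{eq:usc}.
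\end{proof}

For $x\in D\setminus\{0\}$ the law $\bar Q\sigma_x$ is centred and carried by the segment $[-x,x]$. Its covariance matrix is therefore $\kappa(x)\,xx^T$ for some $\kappa(x)\in[0,1]$. By \eqref{eq:usc}, $\kappa$ is upper semicontinuous, hence Borel.

Fix a unit vector $e$. Call $x\in D$ \emph{regular} if $x$ and $e$ are linearly independent and $0$ is a Lebesgue point of $t\mapsto\kappa(x+te)$. By the theorems of Lebesgue and Fubini, a.e.\ $x\in D$ is regular.

\subsection{Jumps of one size}

Let $x$ be regular. All the laws below, and so also their images under $\bar Q$, are carried by the plane spanned by $x$ and $e$. We write $(y_1,y_2)$ for the point $y_1x+y_2e$.

Given $0<w<R$, put $p\coloneqq w/R$. Let $J$ take each of the values $\pm R$ with probability $p/2$, and the value $0$ otherwise, so that $\bE|J|=w$. Let $\zeta$ be an independent uniform sign, and for $\lambda>0$ define
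$$\nu^\lambda_{w,R}\coloneqq\cL\Big(\frac\zeta{1-p},\ \lambda J\Big).$$
We have
\begin{equation}\label{eq:tilt}
\sigma_{x+\lambda te}\leqcx\nu^\lambda_{w,R}\qquad\text{for }0\leq t\leq w.
\end{equation}
Indeed, let $S$ be the sign of $J$ on $\{J\neq0\}$, and $S\coloneqq\zeta$ elsewhere. Then $S$ is a uniform sign, $\bE[\zeta|S]=(1-p)S$ and $\bE[J|S]=wS$. So $S\cdot(1,\lambda t)$ is a conditional expectation of $\big(\zeta/(1-p),\,\lambda tJ/w\big)$, whose law is dominated by $\nu^\lambda_{w,R}$.

\begin{lemma}\label{le:jump}
Assume that $a\coloneqq\kappa(x)>0$, and let $w>0$, $\rho\geq0$. For every large enough $R$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, we have $\nu^\lambda_{w,R}\in\cD$ and
$$\int\Big(\frac{|y_2|}\lambda-\rho\Big)^+\,d\bar Q\nu^\lambda_{w,R}\geq\frac1R.$$
\end{lemma}

\begin{proof}
Choose $\eta\in(0,a/2)$ such that $a^2w^2/(128\eta)\geq\rho w+1$. Write $\nu\coloneqq\nu^\lambda_{w,R}$, and note that
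$$\cW_\infty(\nu,\sigma_x)\leq\frac p{1-p}+\lambda R.$$
If $R$ is large and then $\lambda$ is small, this distance is as small as we wish. Hence $\nu\in\cD$, and by \eqref{eq:usc} the covariance matrix $\Sigma$ of $(y_1,y_2)$ under $\bar Q\nu$ satisfies $\Sigma_{11}\leq a+\eta$. Since $x$ is regular, for every small $\lambda$ there is also $t\in[w/2,w]$ with $\kappa(x+\lambda te)\geq a-\eta$.

Let $\tau\in\{0,t\}$. By \eqref{eq:tilt} and monotonicity, the matrix
$$\Sigma-(a-\eta)\begin{pmatrix}1&\lambda\tau\\ \lambda\tau&\lambda^2\tau^2\end{pmatrix}$$
is positive semidefinite. Its diagonal entries are at most $2\eta$ and $\Sigma_{22}$, so
$$|\Sigma_{12}-(a-\eta)\lambda\tau|\leq\sqrt{2\eta\Sigma_{22}}.$$
Comparing the two values of $\tau$ gives $a\lambda w/4\leq2\sqrt{2\eta\Sigma_{22}}$. Thus $Z\coloneqq|y_2|/\lambda$ satisfies, under $\bar Q\nu$,
$$\bE Z^2\geq\frac{a^2w^2}{128\eta}\geq\rho w+1.$$
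On the other hand, $\bar Q\nu\leqcx\nu$ implies $Z\leq R$ and $\bE Z\leq w$. We conclude by taking expectations in $Z^2\leq\rho Z+R(Z-\rho)^+$.
\end{proof}

\subsection{Jumps of many sizes}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
Suppose that $\kappa(x)>0$ for a regular $x$. Put $w_1\coloneqq1$ and $s_0\coloneqq0$. For $k=1,\dots,n+1$ in turn, choose $R_k>1$ for which Lemma \ref{le:jump} applies with $w=w_k$ and $\rho=2s_{k-1}$, and set
$$s_k\coloneqq s_{k-1}+R_k,\qquad w_{k+1}\coloneqq\frac{w_k}{8R_k}.$$
Let $p_k$ and $J_k$ correspond to $(w_k,R_k)$, with $\zeta,J_1,\dots,J_{n+1}$ independent, and define
$$\nu\coloneqq\cL\Big(\frac\zeta{1-\max_kp_k},\ \lambda\sum_{k=1}^{n+1}J_k\Big).$$
We take $\lambda$ so small that the $n+1$ conclusions of Lemma \ref{le:jump} hold and $\nu\in\cD$. The latter is possible because each $x/(1-p_k)$ lies in $D$.

Let $Z\coloneqq|y_2|/\lambda$ and $\pi(r)\coloneqq\int(Z-r)^+\,d\bar Q\nu$. Since $\nu^\lambda_{w_k,R_k}\leqcx\nu$, monotonicity gives
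\begin{equation}\label{eq:lower}
\pi(2s_{k-1})\geq\frac1{R_k}.
\end{equation}
Since $\bar Q\nu\leqcx\nu$ and $|J_1+\dots+J_k|\leq s_k$, we also have
\begin{equation}\label{eq:upper}
\pi(s_k)\leq\sum_{k<i\leq n+1}\bE|J_i|\leq2w_{k+1}\leq\frac1{4R_k}.
\end{equation}
Outside the set $A_k\coloneqq\{2s_{k-1}<Z\leq2s_k\}$ we have $(Z-2s_{k-1})^+\leq2(Z-s_k)^+$. So \eqref{eq:lower} and \eqref{eq:upper} force $\bar Q\nu(A_k)>0$. The sets $A_1,\dots,A_{n+1}$ are disjoint, while $\bar Q\nu$ is supported on at most $n$ points, which is a contradiction.

Therefore $\bar Q\sigma_x=\delta_0$ for every regular $x$. If $\cW_\infty(\mu_k,\sigma_x)\to0$, Lemma \ref{le:reg} gives
$$\cW_1(Q\mu_k,\delta_0)=Q\mu_k(|\cdot|)\leq\bar Q\mu_k(|\cdot|)\to0,$$
and so $\cW_1(Q\mu_k,\mu_k)\to|x|$. Such sequences exist in $\cD_{\mathrm{ac}}$, and $|x|$ can be arbitrarily close to $1$. If $\cD'=\cD$, we may take $\mu_k=\sigma_x$.
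\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bar}]
On the line, Baker's quantisers form a monotone barycentric scheme; see \cite{Ba} and \cite[Section 4]{MS}. If $\dim B\geq2$, identify a two-dimensional subspace with $\bR^2$. A barycentric quantiser maps laws on this subspace to laws on it. Hence, given monotone barycentric $n$-quantisers $Q_n$, Theorem \ref{th:collapse} provides $x\neq0$ with $Q_n\sigma_x=\delta_0$ for all $n$. So $(Q_n)_n$ is not a scheme.
\end{proof}

\begin{remark}
An exceptional set is needed in Theorem \ref{th:collapse}. For fixed $z\in D\setminus\{0\}$, put $Q\mu\coloneqq\sigma_z$ if $\sigma_z\leqcx\mu$, and $Q\mu\coloneqq\delta_0$ otherwise. This is a monotone barycentric $2$-quantiser on $\cD$ which fixes $\sigma_z$.
\end{remark}

\section{Construction of monotone schemes}\label{sec:constr}

Item 1 of Theorem \ref{th:AP} will follow from a finite-dimensional statement. We need an error bound which does not involve the dimension, since the tails of an element of $\cP_1(B)$ can contribute to its first moment at an arbitrarily slow rate.

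\begin{proposition}\label{pr:finite}
Let $F$ be a finite-dimensional normed space and $\epsilon\in(0,1)$. For some $N$, there is a monotone $N$-quantiser $Q$ on the set of centred elements of $\cP_1(F)$ such that
\begin{equation}\label{eq:error}
\cW_1(Q\mu,\mu)\leq\epsilon+2\int\|x\|\big(\epsilon+\min\{1,\epsilon\|x\|\}\big)\,\mu(dx)\qquad\text{whenever }\mu(\|\cdot\|)\leq1/\epsilon.
\end{equation}
\end{proposition}

We may assume that $d\coloneqq\dim F\geq1$. Write $F_r\coloneqq\{x\in F:\|x\|\leq r\}$. Choose a basis $e_1,\dots,e_d$ such that $F_1$ lies in the convex hull of the vectors $\pm e_i$, and set
$$E\coloneqq\max_i\|e_i\|\geq1,\qquad\tau_r\coloneqq\sum_{i=1}^d(\delta_{re_i}+\delta_{-re_i}).$$
A normalised convex $f$ is at most $\tau_r(f)$ on $F_r$, and therefore
\begin{equation}\label{eq:cross}
0\leq f(y)\leq\frac{\|y\|}r\,\tau_r(f)\qquad\text{for }y\in F_r.
\end{equation}
The proof of Proposition \ref{pr:finite} uses two lemmas. The first makes the support bounded, and the second makes it finite.

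\subsection{Truncation}

\begin{lemma}\label{le:trunc}
There are $R>0$ and an order-preserving map $\Theta$, from the centred laws with $\mu(\|\cdot\|)\leq1/\epsilon$ to the centred laws on $F_R$, such that
$$\cW_1(\Theta\mu,\mu)\leq2\int\|x\|\big(\epsilon+\min\{1,\epsilon\|x\|\}\big)\,\mu(dx).$$
\end{lemma}

\begin{proof}
Put $L\coloneqq2dE/\epsilon$, $r_0\coloneqq2/\epsilon^2$, $r_1\coloneqq r_0\exp(L)$ and $R\coloneqq Er_1$. For $x\in F$ consider the positive measure
$$k_x\coloneqq\frac1L\int_{1/r_1}^{1/r_0}(1+u\|x\|)\,\delta_{x/(1+u\|x\|)}\,\frac{du}u+\frac{\|x\|}{Lr_1}\,\tau_{r_1}.$$
It is carried by $F_R$, its mass is at most $1+\epsilon^2\|x\|$, and $\int y\,k_x(dy)=x$.

We show that $x\mapsto k_x(f)$ is convex for every normalised convex $f$. The function $\tilde f(t,x)\coloneqq tf(x/t)$ is non-negative and jointly convex for $t>0$. Hence
$$G(x,s)\coloneqq\frac1L\int_{1/r_1}^{1/r_0}\tilde f(1+us,x)\,\frac{du}u+\frac s{Lr_1}\,\tau_{r_1}(f)$$
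is convex on $F\times[0,\infty)$, and $k_x(f)=G(x,\|x\|)$. For $s>0$, the substitution $v=us$ shows that
$$L\,\partial_sG(x,s)=\frac{\tilde f(1+s/r_0,x)-\tilde f(1+s/r_1,x)}s+\frac{\tau_{r_1}(f)}{r_1}.$$
If $s\geq\|x\|$, then $x/(1+s/r_1)\in F_{r_1}$, and \eqref{eq:cross} gives $\tilde f(1+s/r_1,x)\leq s\,\tau_{r_1}(f)/r_1$. So $G(x,\cdot)$ is non-decreasing on $[\|x\|,\infty)$. Consequently, for a convex combination $x=\sum_i\alpha_ix_i$,
$$G(x,\|x\|)\leq G\Big(x,\sum_i\alpha_i\|x_i\|\Big)\leq\sum_i\alpha_iG(x_i,\|x_i\|).$$

If $\mu(\|\cdot\|)\leq1/\epsilon$, the measure $(1-\epsilon)\int k_x\,\mu(dx)$ has mass at most $1$. We obtain $\Theta\mu$ by placing the missing mass at $0$. Then $\Theta\mu$ is centred, and $\Theta$ preserves the order by what we just proved.

Finally, let $g$ be $1$-Lipschitz with $g(0)=0$. For $t\geq1$ we have $|tg(x/t)-g(x)|\leq2\|x\|(t-1)/t$, and also $|\tau_{r_1}(g)|\leq2dEr_1$. Thus
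$$|k_x(g)-g(x)|\leq2\|x\|\min\{1,\epsilon\|x\|\}+\epsilon\|x\|.$$
The factor $1-\epsilon$ adds at most $\epsilon\|x\|$ to this error, and integrating gives the bound.
\end{proof}

\subsection{Discretisation}

The next step uses a routine device of shape-preserving approximation: after smoothing, a small quadratic term restores convexity.

\begin{lemma}\label{le:disc}
For every $R>0$ there are a finite set $\Gamma\subseteq F$ and an order-preserving map $\Xi$, from the centred laws on $F_R$ to the centred laws on $\Gamma$, such that $\cW_1(\Xi\alpha,\alpha)\leq\epsilon$ for all $\alpha$.
\end{lemma}

\begin{proof}
Identify $F$ with $\bR^d$ through the basis $(e_i)_i$. Let $q$ be a positive definite quadratic form with $q\leq1/(2d)$ on $F_R$. Let $\varphi$ be a smooth even probability density supported in $F_\eta$, where $0<\eta\leq1/2$. Let $P_h$ be multilinear interpolation on the grid $h\mathbb Z^d$, where $0<dEh\leq1/2$. For $x\in F_R$ define
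$$Kf(x)\coloneqq(1-\eta)\,(\varphi*P_hf)(x)+\eta\big[f(0)+q(x)\,\tau_{R+2}(f-f(0))\big].$$
This is a Markov kernel from $F_R$ to a finite set $\Gamma$, and we define $\Xi\alpha(f)\coloneqq\alpha(Kf)$. Since $Kl=(1-\eta)l$ for linear $l$, the law $\Xi\alpha$ is centred.

The cells of the grid have diameter at most $dEh$. So, for $1$-Lipschitz $g$ with $g(0)=0$,
$$|Kg-g|\leq dEh+\eta\big(1+R+E(R+2)\big)\qquad\text{on }F_R.$$
Fix $\eta$ and $\varphi$ so that the last term is at most $\epsilon/2$. The error bound then holds for all small $h$.

Let $f$ be convex and normalised, and put $A\coloneqq\tau_{R+2}(f)$. By \eqref{eq:cross}, $0\leq f\leq A$ on $F_{R+2}$, so $f$ is $A$-Lipschitz on $F_{R+1}$. Hence $|P_hf-f|\leq dEhA$ on $F_{R+1/2}$. The Hessian of $\varphi*(P_hf-f)$ therefore has norm at most $ChA$ on $F_R$, where $C$ does not depend on $f$ or $h$. As $\varphi*f$ is convex, we get, in the sense of quadratic forms,
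$$D^2Kf\geq A\,(\eta D^2q-ChI)\qquad\text{on }F_R.$$
For $h$ small, independently of $f$, the right-hand side is positive semidefinite. Then $Kf$ is convex and Lipschitz on $F_R$, and so it extends to a Lipschitz convex function on $F$. Thus $\Xi$ preserves the order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:finite}]
Take $R,\Theta$ from Lemma \ref{le:trunc} and $\Gamma,\Xi$ from Lemma \ref{le:disc}. Choose a simplex containing $\Gamma\cup\{0\}$, and let $\beta$ be the unique centred law on its vertices. A convex function lies below its affine interpolant on the simplex, so $\beta$ dominates every centred law on $\Gamma$. Put
$$Q\mu\coloneqq\Xi\Theta\mu\quad\text{if }\mu(\|\cdot\|)\leq1/\epsilon,\qquad Q\mu\coloneqq\beta\quad\text{otherwise}.$$
Since $\mu(\|\cdot\|)$ increases with $\mu$, the map $Q$ is monotone. The two lemmas give \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem \ref{th:AP}]
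Let $(T_k)_{k\geq1}$ be as in the definition of the BAP. Apply Proposition \ref{pr:finite} with $F=T_k(B)$ and $\epsilon=1/(k+1)$, obtaining an $N_k$-quantiser $Q^{(k)}$. For $X\sim\mu$ with mean $b$, let $\tilde Q_k\mu$ be the translate by $b$ of $Q^{(k)}\cL(T_k(X-b))$. Comparable laws have the same mean, so $\tilde Q_k$ is monotone.

We have $\|T_k(X-b)\|\leq\sup_i\|T_i\|\,\|X-b\|$. By dominated convergence, $T_k(X-b)\to X-b$ in $L^1$. For the same reason, \eqref{eq:error} applies to $\cL(T_k(X-b))$ for large $k$, and its right-hand side tends to $0$. Hence $\tilde Q_k\mu\to\mu$.

Finally, let $Q_n\coloneqq\tilde Q_{k(n)}$, where $k(n)$ is the largest $k\leq n$ with $N_k\leq n$. If there is no such $k$, let $Q_n\mu\coloneqq\delta_b$. Since $k(n)\to\infty$, this is a monotone scheme.
\end{proof}

\section{From monotone schemes to the approximation property}\label{sec:lin}

In this section we assume that the norm of $B$ satisfies \eqref{eq:2convex}. We show that a monotone scheme lets us move any absolutely summable sequence into a finite-dimensional subspace while keeping its linear relations.

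\begin{proposition}\label{pr:lin}
Assume that $B$ admits a monotone scheme, and let $(x_j)_{j\geq1}\subseteq B$ satisfy $\sum_j\|x_j\|<\infty$. Then there are finite-dimensional subspaces $B_n\subseteq B$ and vectors $x_j^n\in B_n$ such that:
\begin{enumerate}
\item $x_j^n\to x_j$ as $n\to\infty$, for each $j$;
\item $\sup_n\sum_j\|x_j^n\|<\infty$;
\item if $h\in c_0$ and $\sum_jh_jx_j=0$, then $\sum_jh_jx_j^n=0$ for every $n$.
\end{enumerate}
\end{proposition}

To prove it, we store a vector in the position of one atom of a probability, quantise this probability, and read the vector back. The result is then averaged and differentiated. The next two lemmas describe the reading and the storing.

\subsection{Reading and storing a vector}

Fix $y_0\in B$ with $\|y_0\|=4$. Fix a smooth $\chi:\bR\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and put
$$\phi(y)\coloneqq\|y-y_0\|^2,\qquad g(y)\coloneqq\chi(\phi(y))\,y.$$
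The map $g:B\to B$ is Lipschitz, and $\|g\|\leq6$. The following lemma amounts to saying that $g$ is delta-convex in the sense of \cite{VZ}. It is the only step of the proof of Proposition \ref{pr:lin} which uses \eqref{eq:2convex}.

\begin{lemma}\label{le:control}
There is a Lipschitz convex $\Psi:B\to[0,\infty)$ such that
$$\alpha\leqcx\beta\qquad\Longrightarrow\qquad\|\beta(g)-\alpha(g)\|\leq\beta(\Psi)-\alpha(\Psi).$$
\end{lemma}

\begin{proof}
Let $H(r)\coloneqq r^2$ for $0\leq r\leq3$ and $H(r)\coloneqq6r-9$ for $r\geq3$. Put $\Psi(y)\coloneqq C\,H(\|y-y_0\|)$. It suffices to find $C>0$ such that $\Psi-l\circ g$ is convex for every $l\in B^*$ with $\|l\|\leq1$.

Convexity can be checked locally on each line, which we parametrise at unit speed. On $\{\phi>4\}$ we have $g=0$, so there is nothing to prove. On $\{\phi<9\}$ we have $\Psi=C\phi$, $|\phi'|\leq6$, $|l|\leq7$ and $|l'|\leq1$. Moreover, \eqref{eq:2convex} gives $\phi''\geq c$ in the sense of measures. Hence, on this set,
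$$(l\circ g)''=\chi'(\phi)\,l\,\phi''+\chi''(\phi)(\phi')^2\,l+2\chi'(\phi)\,\phi'\,l'\leq C_1(\phi''+1)\leq C_1(1+1/c)\,\phi'',$$
where $C_1$ depends only on $\chi$. Take $C\coloneqq C_1(1+1/c)$.
\end{proof}

Write $x_j=b_jz_j$ with $b_j\coloneqq\|x_j\|$ and $\|z_j\|=1$. For real sequences $t,w$ with $|t_j|\leq1$ and $0\leq w_j\leq6$, put
$$x(t)\coloneqq\frac{y_0}2+\sum_jt_jx_j,\qquad a(w)\coloneqq\frac12-\sum_jb_jw_j.$$
Proposition \ref{pr:lin} is unaffected if all the $x_j$ are multiplied by one positive constant. We may thus assume $\sum_jb_j$ so small that $a(w)>0$ and $\|x(t)/a(w)-y_0\|\leq1$ for all such $t,w$. Define the probability
$$\mu_{t,w}\coloneqq2a(w)\,\sigma_{x(t)/a(w)}+\sum_j2b_jw_j\,\sigma_{z_j}.$$
The map $g$ fixes the atom $x(t)/a(w)$ and vanishes at all the others, so
\begin{equation}\label{eq:read}
\mu_{t,w}(g)=x(t).
\end{equation}
We order pairs of sequences by declaring that
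$$(t,w)\preceq(t',w')\qquad\text{if}\qquad|t'_j-t_j|\leq w'_j-w_j\quad\text{for all }j.$$

\begin{lemma}\label{le:store}
If $(t,w)\preceq(t',w')$, then $\mu_{t,w}\leqcx\mu_{t',w'}$.
\end{lemma}

\begin{proof}
The numbers $m_j^\pm\coloneqq\frac12b_j\big(w_j'-w_j\pm(t_j-t_j')\big)$ are non-negative, and
$$a(w)=a(w')+\sum_j(m_j^++m_j^-),\qquad x(t)=x(t')+\sum_j(m_j^+-m_j^-)z_j.$$
For Lipschitz convex $f$, Jensen's inequality therefore gives
$$a(w)f\Big(\frac{x(t)}{a(w)}\Big)\leq a(w')f\Big(\frac{x(t')}{a(w')}\Big)+\sum_j\big(m_j^+f(z_j)+m_j^-f(-z_j)\big).$$
Add the same inequality for $y\mapsto f(-y)$, and use $m_j^++m_j^-=b_j(w_j'-w_j)$.
\end{proof}

\subsection{Linearisation}

\begin{proof}[Proof of Proposition \ref{pr:lin}]
Let $(Q_n)_n$ be a monotone scheme. Let $u\coloneqq(0,\mathbf 1)$, where $\mathbf 1$ is the constant sequence, and put $\nu\coloneqq\mu_{6u}$. Let $B_n$ be the span of the support of $Q_n\nu$. The number $M\coloneqq\sup_nQ_n\nu(\Psi)$ is finite, because $Q_n\nu\to\nu$ in $\cW_1$.

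For $\theta=(t,w)$ with $|t_j|\leq1$ and $0\leq w_j\leq5$, define
$$G_n(\theta)\coloneqq Q_n\mu_\theta(g),\qquad V_n(\theta)\coloneqq Q_n\mu_\theta(\Psi).$$
By Lemma \ref{le:store}, $Q_n\mu_\theta\leqcx Q_n\nu$. Thus $0\leq V_n\leq M$, and $Q_n\mu_\theta$ is carried by $B_n$. Since $g(y)$ is a multiple of $y$, the map $G_n$ takes values in $B_n$. We have $\|G_n\|\leq6$, and $G_n(t,w)\to x(t)$ by \eqref{eq:read}. Moreover, Lemmas \ref{le:control} and \ref{le:store} give
\begin{equation}\label{eq:dom}
\theta\preceq\theta'\qquad\Longrightarrow\qquad\|G_n(\theta')-G_n(\theta)\|\leq V_n(\theta')-V_n(\theta).
\end{equation}

\emph{Step 1: averaging along $u$.} By \eqref{eq:dom}, $V_n$ is monotone and $G_n$ has bounded variation along lines in the direction $u$. So, whenever the integrands are defined, we may put
$$\bar G_n(\theta)\coloneqq\int_2^3G_n(\theta+su)\,ds,\qquad\bar V_n(\theta)\coloneqq\int_2^3V_n(\theta+su)\,ds.$$
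These maps again satisfy \eqref{eq:dom}, and $\bar G_n(t,w)\to x(t)$ by dominated convergence.

Give $c_0\times c_0$ the norm $\|(t,w)\|\coloneqq\sup_j(|t_j|+|w_j|)$. Let $\theta,\theta'$ lie in its open ball of radius $1/2$, and put $r\coloneqq\|\theta'-\theta\|<1$. Both $\theta$ and $\theta'$ lie between $\theta-ru$ and $\theta+ru$ in the order $\preceq$, and
$$\bar V_n(\theta+ru)-\bar V_n(\theta-ru)=\Big(\int_{3-r}^{3+r}-\int_{2-r}^{2+r}\Big)V_n(\theta+su)\,ds\leq2Mr.$$
Comparing $\theta$ and $\theta'$ with $\theta+ru$ through \eqref{eq:dom}, we obtain
\begin{equation}\label{eq:lip}
|\bar V_n(\theta')-\bar V_n(\theta)|\leq2M\|\theta'-\theta\|,\qquad\|\bar G_n(\theta')-\bar G_n(\theta)\|\leq4M\|\theta'-\theta\|.
\end{equation}
In particular, these maps are Borel on the ball.

\emph{Step 2: averaging over a cube.} Let $\xi=((\xi_j)_j,(\xi_j')_j)$ have independent coordinates, where $\xi_j$ and $\xi_j'$ have a smooth density $\pi_j$ supported in $[-2^{-j-3},2^{-j-3}]$. Then $\xi$ is a random element of $c_0\times c_0$ with $\|\xi\|\leq1/8$. For $\|\theta\|<1/4$ put
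$$\hat G_n(\theta)\coloneqq\bE\,\bar G_n(\theta+\xi),\qquad\hat V_n(\theta)\coloneqq\bE\,\bar V_n(\theta+\xi).$$
These maps inherit \eqref{eq:dom} and \eqref{eq:lip}. Being convolutions with smooth densities, they are smooth functions of any finite set of coordinates. We define
$$x_j^n\coloneqq\partial_{t_j}\hat G_n(0)\in B_n.$$

\emph{Step 3: the three properties.} Let $\gamma_n(s)$ be the expectation of $\bar G_n(\xi)$ when $\xi_j$ is frozen at the value $s$. Then $\gamma_n(s)\to v+sx_j$ boundedly, for a vector $v$ which does not depend on $s$. Therefore
$$x_j^n=-\int\gamma_n(s)\,\pi_j'(s)\,ds\ \longrightarrow\ -\int(v+sx_j)\,\pi_j'(s)\,ds=x_j,$$
which is item 1.

Let $(\mathbf e_j)_j$ be the unit vectors of $c_0$. Since $0\preceq(\pm\mathbf e_j,\mathbf e_j)$, differentiating \eqref{eq:dom} at $0$ gives
$$\big\|\partial_{w_j}\hat G_n(0)\pm x_j^n\big\|\leq\partial_{w_j}\hat V_n(0)\pm\partial_{t_j}\hat V_n(0).$$
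Adding these two inequalities yields $\|x_j^n\|\leq\partial_{w_j}\hat V_n(0)$. The sum of the right-hand sides over $j\leq N$ is the derivative of $\hat V_n$ along $(0,\mathbf e_1+\dots+\mathbf e_N)$. This vector has norm $1$, so the sum is at most $2M$ by \eqref{eq:lip}. This proves item 2.

Finally, let $h\in c_0$ satisfy $\sum_jh_jx_j=0$. The law $\mu_{t,w}$ depends on $t$ only through $x(t)$, so $\hat G_n(sh,0)=\hat G_n(0)$ for small $s>0$. Let $h^N\coloneqq\sum_{j\leq N}h_j\mathbf e_j$. By \eqref{eq:lip},
$$\|\hat G_n(sh^N,0)-\hat G_n(0)\|\leq4Ms\,\|h-h^N\|_\infty.$$
Dividing by $s$ and letting $s\downarrow0$ gives $\|\sum_{j\leq N}h_jx_j^n\|\leq4M\|h-h^N\|_\infty$. Letting $N\to\infty$ proves item 3.
\end{proof}

\begin{proof}[Proof of items 2 and 3 of Theorem \ref{th:AP}]
Let $B$ have martingale cotype $2$. Neither the AP nor the existence of a monotone scheme changes under equivalent renorming, so we may assume \eqref{eq:2convex}. If $B$ has the AP, then it has the BAP by reflexivity and Theorem \ref{th:Gr}, and item 1 provides a monotone scheme.

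Conversely, assume that $B$ admits a monotone scheme, and let $x_j,l_j$ satisfy \eqref{eq:tensor}. Moving scalar factors between $l_j$ and $x_j$, we may assume that $\sum_j\|x_j\|<\infty$ and $\|l_j\|\to0$. Take $B_n$ and $x_j^n$ from Proposition \ref{pr:lin}.

For each $y\in B$ the sequence $(l_j(y))_j$ belongs to $c_0$, so $\sum_jl_j(y)\,x_j^n=0$. Thus the norm-convergent series of rank-one operators $y\mapsto l_j(y)\,x_j^n$ sums to zero on the finite-dimensional space $B_n$. Taking its trace, we get
$$\sum_jl_j(x_j^n)=0\qquad\text{for every }n.$$
The terms with $j>N$ contribute at most $\sup_{j>N}\|l_j\|\cdot\sup_n\sum_j\|x_j^n\|$, which tends to $0$ as $N\to\infty$. We may therefore let $n\to\infty$ term by term, and obtain $\sum_jl_j(x_j)=0$. By Theorem \ref{th:Gr}, $B$ has the AP.

For item 3, Szankowski \cite{Sz} showed that $\ell_p$, $1<p<2$, has a closed subspace without the AP. This subspace satisfies \eqref{eq:2convex}, so item 2 applies.
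\end{proof}

\begin{remark}
The proof used neither a bound on the number of atoms of $Q_n\mu$, nor convergence at laws with unbounded support. On Szankowski's spaces there is thus no sequence of order-preserving maps, with values carried by finite-dimensional subspaces, which converges to the identity at every boundedly supported law. By contrast, each finite chain $\mu_1\leqcx\dots\leqcx\mu_m$ on these spaces can be quantised in order by the method of \cite{MS}. What fails is the possibility of making the choices for different chains agree.
\end{remark}

\end{document}
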